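# Collapse or Explosion: Deep Batch-Normalized Networks Are Pathological for Every Analytic Nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that no analytic nonlinearity makes a deep batch-normalized feedforward network well-behaved at Gaussian initialization. The result holds at every finite width of at least twice the batch size, with no mean-field approximation and no assumption on fixed points. The main idea is that swapping two samples of a batch commutes with the network. If the network keeps the samples apart, a path from a batch to its swapped copy cannot shrink, and random stretching then makes the Jacobian explode. We establish: (i) with batch normalization, either the batch loses rank or the mean square Jacobian grows exponentially, even in the presence of skip-connections of any weight below one; (ii) without batch normalization, sigmoidal networks tuned exactly to the edge of chaos have both a collapsing signal and a diverging sensitivity, with an explicit joint limit law.

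## 1 Introduction

A deep network at initialization should keep distinct inputs apart without amplifying small perturbations. Labatie (2019) argued that a feedforward network cannot do both, with or without batch normalization (Ioffe & Szegedy, 2015), because layers compose multiplicatively. His argument concerns ReLU and combines one-layer estimates with experiments. It leaves open whether the obstruction is real, or whether a better activation function would remove it.

The strongest evidence for an obstruction is due to Yang et al. (2019). They derive exploding gradients for batch-normalized networks with a general activation, provided that: (i) the width is infinite; (ii) the backward weights may be treated as independent of the forward weights; (iii) the batch covariance converges to a permutation-symmetric fixed point. They note that (iii) fails for some activations.

At finite width, the published results address other questions. Daneshmand et al. (2020) bound the rank of linear networks. Joudaki et al. (2023) control the forward pass assuming geometric ergodicity. Soleymani et al. (2026) prove that the Lipschitz constant, a worst-case quantity, explodes in linear and ReLU networks. In the opposite direction, Meterez et al. (2024) obtain full rank and bounded gradients with linear layers and orthogonal weights.

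Our first contribution is a proof of the obstruction at finite width for every analytic nonlinearity (Theorems 3–5). We never locate the fixed points of the covariance. The proof rests on a symmetry that every activation respects.

Our second contribution concerns networks without normalization, for which the usual remedy is to initialize at the edge of chaos (Schoenholz et al., 2017). Finite width shifts this edge (Caesar, 2026). We determine what happens when it is hit exactly (Theorem 2).

Several tools come from random dynamical systems: local stable manifolds (Ruelle, 1979), synchronization under a negative exponent (Le Jan, 1987), convexity of moment exponents (Arnold, 1984), and the two-point motion near the diagonal (Baxendale & Stroock, 1988).

## 2 Propagation

We consider fully-connected networks with input dimension $N_0$, width $N$ and activation $\phi$.

**Clean Propagation.** Our architectures all have the form

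$$Y^{l+1}=\alpha Y^l+W^{l+1}\varphi(Y^l)+b^{l+1}.\tag{1}$$

The matrix $Y^l$ has $N$ rows in a Euclidean space $U$ of dimension $m$, and $\varphi:U\to U$ acts on each row.

– *Vanilla nets* process one input $X$, so the batch size is $B=1$. Here $U=\mathbb R$, $\varphi=\phi$, $\alpha=0$ and $Y^1=W^1X+b^1$.

– *Batch-normalized nets* process a batch $X\in\mathbb R^{N_0\times B}$. Let $U=\{y\in\mathbb R^B:\sum_i y_i=0\}$, so that $m=B-1$, and let $P$ be the orthogonal projection onto $U$. With the usual fuzz parameter $\epsilon>0$, set

$$\mathrm{BN}(y)=\frac{y}{\sqrt{|y|^2/B+\epsilon}},\qquad \varphi(y)=P\phi(\mathrm{BN}(y)).$$

The batch-centered pre-activations satisfy Eq. (1) with $b^l=0$ and $Y^1=W^1XP$. Feedforward nets have $\alpha=0$, and $\alpha\in(0,1)$ adds a damped skip-connection. A scale and a shift common to all channels can be absorbed in $\phi$.

**Noisy Propagation.** A first-order perturbation evolves as

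$$v^{l+1}=\alpha v^l+W^{l+1}D\varphi(Y^l)v^l .$$

We write $J^l(X)=\partial Y^l/\partial X$. The derivative passes through the batch statistics, as in training and in Yang et al. (2019). Labatie (2019) instead freezes these statistics.

**Scope.** For batch-normalized nets, we assume that

$$\phi\text{ is real-analytic and not affine},\qquad B\ge4,\qquad N\ge 2(B-1),\qquad N_0\ge B-1.$$

This covers tanh, sigmoid, erf, GELU, SiLU, softplus, sine and all nonlinear polynomials. A batch is *admissible* if $XP$ has rank $B-1$.

For vanilla nets, we assume that $\phi$ is $C^2$, that $\phi,\phi',\phi''$ are bounded, and that $\phi'\ne0$ almost everywhere. The width is arbitrary and every input is admissible.

In both cases, $\varphi$ and its first two derivatives are bounded.

## 3 Data Randomness

Let the columns of $X$ be i.i.d. with finite positive variance. Define

$$\nu_2(Y^l)=\frac{\mathbb E_X|Y^l|^2}{NB},\qquad \mu_2(Y^l)=\frac{\mathbb E_X|Y^l-\mathbb E_XY^l|^2}{NB},$$

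and define $\mu_2(X)$ in the same way with $N_0$. The *normalized sensitivity* of Labatie (2019), measured on pre-activations, is given by

$$(\chi^l)^2=\frac{\mathbb E_X\|J^l(X)\|_F^2}{NB}\cdot\frac{\mu_2(X)}{\mu_2(Y^l)}.$$

The network divides the signal-to-noise ratio by $(\chi^l)^2$ when a small white noise is added to its input. We will meet three pathologies.

– *Zero-dimensional signal*: $\mu_2(Y^l)/\nu_2(Y^l)\to0$.

– *Degenerate batch*: $s^l\to0$, where $s^l$ is the $(B-1)$-th singular value of the centered post-activation matrix $\varphi(Y^l)$.

– *Exploding sensitivity*: $\chi^l$, or the mean square of $J^l$ over the weights, grows exponentially.

In a feedforward net with non-polynomial $\phi$, a degenerate batch means that the centered representations of two samples become equal up to sign [C.3].

## 4 Model Parameters Randomness

Weights are independent centered Gaussians of variance $\sigma_w^2$ divided by the fan-in. Vanilla nets also have independent $\mathcal N(0,\sigma_b^2)$ biases. The constants $\sigma_w,\sigma_b>0$ are arbitrary. Unsubscripted $\mathbb P$ and $\mathbb E$ refer to these parameters.

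**Proposition 1** (evolution with depth). [A.4] *Exactly one of the following holds.*

*(i) The net is batch-normalized and* degenerate: *for every admissible batch, $s^l\to0$ in probability.*

*(ii) The net is* stationary: *for every admissible input, $Y^l$ converges in total variation to one law $\pi$ with positive density. In this case there is a constant $\lambda\in[-\infty,\infty)$ such that $l^{-1}\log\|J^l(X)\|\to\lambda$ a.s. for every admissible $X$.*

**Discussion.** The exponent $\lambda$ describes a typical input. For a general activation we know neither $\pi$ nor the sign of $\lambda$, so we treat all possibilities.

## 5 Vanilla Nets

**Theorem 1** (phases of vanilla nets). [B.1] *Almost surely:*

*(i) if $\lambda<0$, then $\mu_2(Y^l)/\nu_2(Y^l)\to0$ exponentially;*

*(ii) if $\lambda>0$, then $\liminf l^{-1}\log\chi^l\ge\lambda$;*

*(iii) if $\lambda=0$, then $\limsup l^{-1/2}\log\chi^l=\infty$.*

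**Discussion.** The first two cases are the familiar ordered and chaotic phases. The third is the exact edge of chaos, which we can describe precisely. Call $\phi$ *sigmoidal* if in addition $\phi'>0$ and $|\phi''(t)|\le C(1+|t|)\phi'(t)$. Examples are tanh, sigmoid, erf and arctan.

**Theorem 2** (vanilla nets at the edge of chaos). [B.2] *Let $\phi$ be sigmoidal, let the data distribution have finite support, and suppose that $\lambda=0$. Then there is $\sigma>0$ such that*

$$\frac1{\sqrt l}\Big(\log\chi^l,\ \log\mu_2(Y^l)\Big)\Longrightarrow\Big(\sigma\mathsf B^*,\ -2\sigma(\mathsf B^*-\mathsf B_1)\Big),$$

*where $\mathsf B$ is a standard Brownian motion and $\mathsf B^*=\max_{t\le1}\mathsf B_t$.*

**Discussion.** Both $\mathsf B^*$ and $\mathsf B^*-\mathsf B_1$ are a.s. positive. Perfect tuning thus gives a collapsing signal and a diverging sensitivity together, each at a stretched-exponential rate.

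The logarithms of noise and signal follow the same random walk, but the signal is reflected whenever it saturates the activation. This is the mechanism of on-off intermittency (Platt et al., 1993). The sensitivity records the total reflection.

## 6 Batch-Normalized Feedforward Nets

We now come to the main result.

**Theorem 3** (collapse or explosion). [C.1] *For every real-analytic non-affine $\phi$, every $B\ge4$, every $N\ge2(B-1)$ and all $\sigma_w,\epsilon>0$, at least one of the following holds.*

*(i) For every admissible batch, $s^l\to0$ in probability.*

*(ii) There is $\gamma>0$ such that every admissible batch $X$ satisfies, for some $c>0$,*

$$\mathbb E\,\|J^l(X)\|_F^2\ge c\,e^{\gamma l}\qquad\text{for all }l.$$

**Discussion.** Alternative (ii) is gradient explosion in the mean square sense of Yang et al. (2019), here for the true gradient of a finite network.

Let $\tau$ swap the first two samples. The batches $X$ and $\tau X$ are sent to $Y^l$ and $\tau Y^l$. Unless the batch degenerates, these two points stay apart, so a path between them cannot become short. The first moment of the stretching factor along the path therefore does not decay. This factor is a product of random terms, so its second moment grows exponentially faster than the square of its first moment.

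The nonlinearity is used to ensure that the stretching is random. The key algebraic fact is that $\varphi$ has no continuous affine symmetry. Any such symmetry, together with the permutations of the batch, would generate all rotations of $U$, and this forces $\phi$ to be affine.

An expectation over weights could be dominated by rare networks. The next theorem concerns a single draw of the weights.

**Theorem 4** (normalized sensitivity of batch-normalized nets). [C.2] *Suppose that the net is not degenerate, and that the law of a sample dominates a positive multiple of Lebesgue measure on some ball. Then, almost surely:*

*(i) if $\lambda>0$, then $\liminf l^{-1}\log\chi^l\ge\lambda$;*

*(ii) if $\lambda<0$, then $\chi^l\ge e^{\gamma l}$ for a deterministic $\gamma>0$ and all $l$ outside a set of density zero;*

*(iii) if $\lambda=0$, then $\limsup l^{-1/2}\log\chi^l=\infty$.*

**Discussion.** Case (ii) shows that an ordered phase would not help. Even if the Jacobian vanishes exponentially at almost every batch, the network must pass from $Y^l$ to $\tau Y^l$ somewhere in input space. It does so across walls of exponentially small thickness, and these walls make $\chi^l$ explode. This effect is visible because normalized sensitivity averages over the data.

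## 7 Batch-Normalized ResNets

**Theorem 5** (damped skip-connections). [C.1, C.2] *Theorems 3 and 4 hold for every $\alpha\in(0,1)$.*

**Discussion.** Labatie (2019) finds power-law sensitivity for $\alpha=1$, where the variance of the skip path grows and dilutes each new residual branch. Theorem 5 shows that a skip-connection without this dilution is not enough. For every $\alpha<1$, a non-degenerate net has superpolynomial sensitivity. This agrees with the infinite-width calculations of Doshi et al. (2023).

## 8 Discussion and Summary

With Gaussian weights, no analytic nonlinearity lets a deep batch-normalized feedforward net keep both a full-rank batch and controlled gradients. The cause is permutation equivariance, which no choice of activation, scale or shift can remove.

The results have four limits.

– They are asymptotic in depth. We do not estimate $\gamma$ or decide which alternative a given activation produces.

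– When $\lambda=0$, the almost sure bound is only stretched-exponential. Theorem 2 shows that this order is correct for vanilla nets. We do not know the correct order with batch normalization.

– ReLU is not analytic. It satisfies Theorem 3(i) for a trivial reason. Among three samples, some pair is jointly inactive in a given channel with probability at least $1/6$, so each layer merges a pair with probability at least $6^{-N}$.

– We do not treat convolutions, frozen statistics, or widths below $2(B-1)$.

---

## A Details of Section 4

Throughout the appendix, $\alpha\in[0,1)$ is arbitrary in the batch-normalized case. Subscripts count layers from a chosen starting state, and $\mathcal F_t$ is generated by the parameters up to layer $t$. Constants may depend on the architecture, but never on the depth.

### A.1 Lemma on Markov Chains

A set is *small* if, for some $j$, the $j$-step laws from its points all dominate one nonzero measure.

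**Lemma 2** (Meyn & Tweedie, 2009, Chapters 5, 9–11, 13, 17 and 18). *Suppose that, for some $j$, all $j$-step laws of a Markov chain are equivalent to one reference measure. Then the chain is of one of two types.*

– Null: *from every initial law, the probability of being in any given small set tends to zero.*

– Positive: *there is an invariant probability equivalent to the reference measure. Convergence in total variation and the ergodic theorem hold from every initial law. Sets of positive measure are hit in finite mean time from almost every point, and regeneration cycles have finite mean length.*

### A.2 Lemma on the Absence of Continuous Symmetries

**Lemma 3.** *In the batch-normalized case:*

*(a) $D\varphi(y)$ is invertible for almost every $y$, so $\varphi(U)$ has nonempty interior;*

*(b) the span $\mathcal S$ of the operators $D\varphi(y)$ contains every skew-symmetric operator on $U$;*

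*(c) if linear maps $A,A'$ and a vector $a$ satisfy $D\varphi(y)(Ay+a)=A'\varphi(y)$ for all $y$, then $A=0$ and $a=0$.*

**Proof.** We use two facts.

First, suppose that a scalar function $g$ satisfies $Pg(z)\in\mathbb Rz$ for all small $z\in U$. Since $B\ge4$, any three small numbers are coordinates of such a $z$. The three corresponding points on the graph of $g$ are then collinear. Hence $g$ is affine near $0$.

Second, as representations of the symmetric group,

$$U=S^{(B-1,1)},\qquad \mathrm{Sym}^2U=S^{(B)}\oplus S^{(B-1,1)}\oplus S^{(B-2,2)},\qquad \wedge^2U=S^{(B-2,1,1)}.$$

The modules indexed by distinct partitions are absolutely irreducible and non-isomorphic (Fulton & Harris, 1991, Lecture 4). We identify $\mathrm{Sym}^2U$ and $\wedge^2U$ with the symmetric and skew-symmetric operators on $U$.

The map $y\mapsto z=\mathrm{BN}(y)$ is an analytic diffeomorphism onto the open ball of radius $\sqrt B$. Moreover,

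$$D\varphi(y)=\frac{M(z)(I-zz^T/B)}{\sqrt{|y|^2/B+\epsilon}},\qquad M(z)=P\,\mathrm{diag}(\phi'(z_i))\big|_U .$$

(a) When all $\phi'(z_i)$ are nonzero, $M(z)$ is singular exactly when $\sum_i1/\phi'(z_i)=0$. Write $\phi'(t)\sim ct^k$ near zero, with $c\ne0$. At $z=t(1,\dots,1,-m)$, this sum is asymptotic to $c^{-1}t^{-k}(m+(-m)^{-k})\neq0$. So the analytic function $\det D\varphi$ is not identically zero.

(b) The operator $M(z)$ is symmetric. Thus $D\varphi(y)$ is symmetric only if $M(z)z=P(z_i\phi'(z_i))_i$ belongs to $\mathbb Rz$. If this held everywhere, the first fact would make $t\phi'(t)$ affine near zero, and $\phi$ would be affine.

Hence $\mathcal S\not\subset\mathrm{Sym}^2U$. By equivariance of $\varphi$, the space $\mathcal S$ is invariant under conjugation by permutations. By the second fact, it contains $\wedge^2U$.

(c) Let $\psi_t$ be the flow of the vector field $y\mapsto Ay+a$. The hypothesis gives $\varphi\circ\psi_t=e^{tA'}\varphi$, so $e^{tA'}$ preserves $\varphi(U)$.

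This set is bounded and has nonempty interior. The group of linear bijections preserving it is therefore relatively compact, and it preserves an inner product. The group contains the permutations, so that inner product is a multiple of the Euclidean one. Thus $A'$ is skew-symmetric.

The solutions $(A,a,A')$ form a vector space invariant under permutations. By (a), $A'$ determines $(A,a)$. Suppose that this space is nonzero. By irreducibility, $A'$ then ranges over all of $\wedge^2U$. Schur's lemma gives $a=0$ and $A=cA'$ for one constant $c$.

Consequently, every skew-symmetric operator that kills $y$ also kills $\varphi(y)$. Since $m\ge3$, this forces $\varphi(y)\in\mathbb Ry$. The first fact now makes $\phi$ affine, a contradiction. ∎

### A.3 Lemma on the Joint Density of Signal and Noise

Let $\mathcal E$ be the set of $Y\in U^N$ such that $\varphi(Y)$ has rank $m$ and $D\varphi$ is invertible at every row of $Y$. This set is open and has full measure. From $Y\in\mathcal E$, the next state has a positive Gaussian density.

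A pair $(Y,v)$ started in $\mathcal E\times\{v\ne0\}$ remains there a.s. Write $Z=[\varphi(Y),D\varphi(Y)v]$, a matrix with rows in $U\times U$.

**Lemma 4.** *Let $\mathcal K\subset\mathcal E\times\{v\ne0\}$ be compact. The following hold uniformly over starting points in $\mathcal K$.*

*(a) In the batch-normalized case, there is $M$ such that, with probability at least $1/2$, the matrices $W_1,W_2,W_3$ have norm below $M$ and the $2m$-th singular value of $Z_3$ exceeds $1/M$.*

*(b) In both cases, the law of $(Y_4,v_4)$ is equivalent to Lebesgue measure, with density bounded below on each bounded set.*

**Proof.** Consider first the batch-normalized case. We claim that $Z_3$ has rank $2m$ a.s.

The row space $H$ of $Z$ projects onto the first factor of $U\times U$. Put $H_0=\{u:(0,u)\in H\}$ and $k=\dim H_0$, so that $\dim H=m+k$. The rows of the next pair $(Y,v)$ are independent Gaussians, and row $c$ has support $\alpha(y_c,v_c)+H$.

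Let $H'_c$ be the span of the image of this affine space under the analytic map

$$(y,u)\mapsto(\varphi(y),D\varphi(y)u).$$

It projects onto the first factor by Lemma 3(a), and it contains $\{0\}\times\mathcal SH_0$. By Lemma 3(b), $\mathcal Su\supset u^\perp$ for every $u\ne0$. There are three cases.

– If $k=0$, then $H$ is the graph of a linear map $A\ne0$. By Lemma 3(c), $H'_c$ is not a graph, so $\dim H'_c\ge m+1$.

– If $k=1$, then $\dim H'_c\ge2m-1\ge m+2$.

– If $k\ge2$, then $\dim H'_c=2m$.

Reveal the rows of the next $Z$ one at a time. By analyticity, row $c$ a.s. avoids any fixed subspace that does not contain $H'_c$. Since $N\ge2m$, the new rank is at least $\min_c\dim H'_c$. Three steps prove the claim.

The probability in (a) is lower semicontinuous in the starting point, and it increases to one as $M\to\infty$. Compactness gives (a).

Given $\mathcal F_3$, the pair $(Y_4,v_4)$ is a.s. a nondegenerate Gaussian. On the event in (a), its mean is bounded and its covariance lies in a compact set of positive definite matrices. This gives (b).

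For vanilla nets, the row covariance is $\sigma_w^2Z^TZ/N+\mathrm{diag}(\sigma_b^2,0)$. It is positive definite because $D\varphi(Y)v\ne0$. The same compactness argument gives (b). ∎

### A.4 Proof of Proposition 1

Apply Lemma 2 to $Y^l$ on $\mathcal E$. For vanilla nets, the whole space is small, so the chain is positive.

For batch-normalized nets, the sets $\{s\ge r,\ |Y|\le M\}$ are small for $r>0$. The sequence $Y^l$ is tight because $\alpha<1$ and $\varphi$ is bounded. A null chain therefore has $s^l\to0$ in probability. For a positive chain, $s^l$ converges in law to a positive random variable.

Suppose that $Y^l$ is positive. By Lemma 4, Lemma 2 also applies to $(Y,v/|v|)$, and the product of any compact subset of $\mathcal E$ with the unit sphere is small. This chain is thus positive too.

The increments of $\log|v|$ are at most $\log(1+C\|W\|)$. The ergodic theorem gives $l^{-1}\log|v_l|\to\lambda$ from every starting point. Applying this to a basis gives the same limit for the Jacobian. ∎

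### A.5 Regeneration and Nonnegative Exponents

From now on, the net is stationary unless stated otherwise. Fix concentric closed balls $K\subset K'\subset\mathcal E$ of radii $\rho$ and $2\rho$. In the batch-normalized case, no point of $\mathcal E$ is fixed by $\tau$, so we can arrange that

$$K'\cap\tau K'=\emptyset.\tag{2}$$

Let $\nu$ be the uniform law on $K'\times\{|v|=1\}$. Take $(Y,u)\sim\nu$ and an independent $\Upsilon$ uniform on $[1,2]$. By Lemma 4(b), the four-step law from any point of $K'\times\{|v|=1\}$ dominates $\beta$ times the law of $(Y,\Upsilon u)$, for some $\beta>0$.

We can therefore construct the four-step chain as follows. Whenever $Y_{4n}\in K'$, a *regeneration* occurs at step $n+1$ with probability $\beta$. At a regeneration, the state and the direction are redrawn from $\nu$, and $|v|$ is multiplied by an independent copy of $\Upsilon$.

**Lemma 5.** *Suppose that admissible inputs have positive probability. If $\lambda>0$, then $\liminf l^{-1}\log\chi^l\ge\lambda$ a.s. If $\lambda=0$, then $\limsup l^{-1/2}\log\chi^l=\infty$ a.s.*

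**Proof.** Since $\varphi$ is bounded and $\max_{k\le l}\|W^k\|^2=O(\log l)$, we have a.s.

$$\mu_2(Y^l)\le l\quad\text{for all large }l.\tag{3}$$

The case $\lambda>0$ now follows from Proposition 1, Fubini's theorem and Fatou's lemma.

Let $\lambda=0$. Along regenerations, $\log|v|$ is a random walk with nondegenerate steps of mean zero. Such a walk satisfies $\limsup S_n/\sqrt n=\infty$ a.s. (Stone, 1969). Cycles have finite mean length, so $\limsup l^{-1/2}\log\|J^l(X)\|=\infty$ a.s. for each admissible $X$.

Suppose that, for some draw of the weights, $\mathbb E_X\|J^l\|^2=O(e^{M\sqrt l})$ with $M$ finite. Then $\sum_le^{-(M+1)\sqrt l}\|J^l(X)\|^2$ is finite for almost every $X$. By the preceding paragraph and Fubini's theorem, such draws have probability zero. ∎

### A.6 Lemma on Negative Exponents

Let $R_t$ be the trajectory of an admissible input. Given $\eta,\kappa>0$, say that time $t$ is *stable* if, for all $k\ge0$, the next $k$ layers map the ball $\bar B(R_t,\eta)$ into $\bar B(R_{t+k},e^{-\kappa k})$.

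**Lemma 6.** *If $\lambda<0$, there are $\eta,\kappa>0$ and a set $\mathcal G$ of positive measure with the following property. Fix $j\ge1$ and $p>0$. Let the events $C_t\in\mathcal F_{t+j}$ imply $R_{t+j}\in\mathcal G$, and suppose that*

$$\mathbb P(C_t\mid\mathcal F_t)\ge p\,\mathbf 1_{\{R_t\in K\}}.$$

*Then a.s. the times $t$ at which $C_t$ holds and $t+j$ is stable have lower density at least $p\,\pi(K)/2$.*

**Proof.** The initial law is absolutely continuous with respect to $\pi$, so we may start from $\pi$.

Let $F_k$ be the map formed by the $k$-th block of $n$ layers. By Kingman's theorem, we can choose $n$ and $a>0$ so that $A_k=\|DF_k(R_{kn})\|+a$ satisfies $\mathbb E\log A_k<0$. Hence $\prod_{i<k}A_i=O(e^{-ck})$ a.s., for some $c>0$.

Let $H_k\ge1$ bound the first two derivatives of $F_k$ and of its partial compositions. We can take $H_k$ polynomial in the norms of the weights, so $H_k=e^{o(k)}$ a.s.

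A displacement $\Delta$ from $R_{kn}$ with $|\Delta|\le a/H_k$ has size at most $A_k|\Delta|$ after the block. By induction, all sufficiently small initial displacements remain below $e^{-\kappa t}$, where $\kappa=c/(2n)$.

Choose $\eta$ so that time $0$ is stable with probability greater than $1/2$. Let $\mathcal G$ be the set of starting states from which this probability is at least $1/2$. It has positive measure.

Call a time *$q$-stable* if the defining condition holds for $k\le q$. The event that $C_t$ holds and $t+j$ is $q$-stable belongs to $\mathcal F_{t+j+q}$. Its conditional probability given $\mathcal F_t$ is at least $\frac p2\mathbf 1_{\{R_t\in K\}}$. The martingale law of large numbers, applied in each residue class modulo $j+q$, shows that these events have lower density at least $p\,\pi(K)/2$.

By the ergodic theorem, the density of times that are $q$-stable but not stable tends to zero as $q\to\infty$. ∎

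## B Details of Section 5

### B.1 Proof of Theorem 1

Lemma 5 gives (ii) and (iii). For (i), let $C_t$ be the event

$$\|W^{t+1}\|\le\frac{\eta}{2\sqrt N\sup|\phi|},\qquad R_{t+1}\in\mathcal G .$$

Its conditional probability is bounded below, thanks to the Gaussian bias. On $C_t$, every input is sent within $\eta$ of $R_{t+1}$. By Lemma 6, this a.s. happens with $t+1$ stable for some $t$. Then $\mu_2(Y^l)=O(e^{-2\kappa l})$.

Each coordinate of $\mathbb E_XY^l$ has a uniformly bounded density. By the Borel–Cantelli lemma, $\nu_2(Y^l)\ge l^{-4}$ for all large $l$. ∎

### B.2 Proof of Theorem 2

**Step 1: the noise.** Let $\zeta=(x,u)$ consist of a post-activation vector and a unit direction. The rows of $(y,g)=(Wx+b,Wu)$ are i.i.d. Gaussians. Their covariance is Lipschitz in $\zeta$ and stays in a compact convex set of positive definite matrices. Put

$$w=\phi'(y)\odot g,\qquad \xi=\log|w|,\qquad \zeta'=(\phi(y),w/|w|).$$

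The chain $\zeta\to\zeta'$ satisfies Doeblin's condition. Since $|\log\phi'(t)|\le C(1+t^2)$, every moment of $\xi$ is bounded uniformly in $\zeta$. Its stationary mean is $\lambda=0$. There are therefore bounded solutions $h,k$ of the Poisson equations

$$h(\zeta)=\mathbb E_\zeta[\xi+h(\zeta')],\qquad k(\zeta)=q(\zeta)-\sigma^2+\mathbb E_\zeta k(\zeta'),$$

where $q(\zeta)=\mathrm{Var}_\zeta[\xi+h(\zeta')]$ and $\sigma^2$ is the stationary mean of $q$.

Differentiating the Gaussian density shows that $h,q,k$ are Lipschitz. Given $y$ and $g/|g|$, the state $\zeta'$ is determined while $\xi$ is still random. Hence $q>0$, and by compactness $q\ge c>0$.

Let $S_l=\log|v^l|$ for a fixed input and a fixed input direction. Up to depth $L$, the log-norms before and after an activation differ by $O(L^{1/4})$ with probability tending to one. The martingale invariance principle thus gives

$$(S_{\lceil tL\rceil}/\sqrt L)_{t\le1}\Longrightarrow\sigma\mathsf B.\tag{4}$$

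**Step 2: the signal.** For two distinct inputs, let $\Delta_l\ne0$ be the difference of their post-activations. Set

$$D_l=\log|\Delta_l|\le C,\qquad \zeta_l=(\phi(Y^l),\Delta_l/|\Delta_l|),\qquad M_l=D_l+h(\zeta_l).$$

We have

$$\Delta_{l+1}/|\Delta_l|=g\odot\int_0^1\phi'(y+t|\Delta_l|g)\,dt .$$

The logarithm of the ratio of each coordinate to that of $w$ is $O(e^{D_l}(1+|y|+|g|)^2)$. Consequently, $\delta M=M_{l+1}-M_l$ has uniformly bounded conditional moments, and

$$\mathbb E[\delta M\mid\mathcal F_l]=O(e^{D_l}),\qquad \mathbb E[(\delta M)^2\mid\mathcal F_l]=q(\zeta_l)+O(e^{D_l}).\tag{5}$$

Let $G_l=-M_l+e^{M_l/2}$. We have $e^{t/2}\ge1+t/2+c\min(t^2,1)$. Together with Eq. (5) and the bound on fourth moments, this shows that, for a large constant $A$,

$$\mathbb E[G_{l+1}-G_l\mid\mathcal F_l]\ge c\,e^{D_l/2}-Ce^{D_l}\ge0\qquad\text{when }D_l\le-A.$$

Let $T$ be the hitting time of $\{D>-A\}$. If $\mathbb ET<\infty$, optional stopping gives $G_0\le\mathbb EG_T\le A+C$. This is false when $D_0$ is very negative.

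Lemma 2 applies to the pair of trajectories, so this chain is null. Every set $\{D>-A'\}$ is small, and hence $D_l\to-\infty$ in probability.

By Eq. (5), the conditional increment of $M_l^2+k(\zeta_l)$ is $\sigma^2+O((1+|D_l|)e^{D_l})$. That of $M_l^4$ is at most $C(1+M_l^2)$. Bounded convergence gives

$$\mathbb ED_L^2\sim\sigma^2L,\qquad \mathbb ED_L^4=O(L^2).\tag{6}$$

**Step 3: comparison.** Let $d_t$ be the difference of the two pre-activation vectors. Let $J_{t,s}=\partial Y^t/\partial Y^s$ along the first trajectory, and put $\Lambda=\exp(L^{1/4})$. With probability tending to one, the following hold for all $s\le t\le L$.

(a) The norms of $v^t$ and $d_t$ change by a factor between $1/\Lambda$ and $\Lambda$ in each layer, and $|d_{t+1}-J_{t+1,t}d_t|\le\Lambda|d_t|^2$.

(b) $|J_{t,s}u|\ge\|J_{t,s}\|\,|u|/\Lambda$ for $u=v^s$ and for $u=d_s$.

Statement (a) follows from the moment bounds and Taylor's formula.

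For (b), condition on $\mathcal F_{s-1}$, on $Y^s$, and on the parameters of later layers. This determines $J_{t,s}$. The vector $u$ is a multiple of a Gaussian $g$ whose conditional covariance is at least $cI$. The component of $g$ along a top right singular vector of $J_{t,s}$ exceeds $\Lambda^{-1/2}$ in absolute value, except with probability $O(\Lambda^{-1/2})$. Also $|g|\le\|W^s\|\le\Lambda^{1/2}$ with overwhelming probability. A union bound gives (b).

Put $r_t=|d_t|/|v^t|$. By (b), $\|J_{t,s}\|\le\Lambda|v^t|/|v^s|$. Summing the Taylor remainders, we obtain

$$\frac{r_s}{\Lambda}\le\frac{|J_{t,s}d_s|}{|v^t|}\le\Lambda r_s,\qquad \frac{|d_t-J_{t,s}d_s|}{|v^t|}\le\Lambda^3\sum_{s\le i<t}r_i|d_i| .$$

Suppose that $|d_i|\le\Lambda^{-6}$ for all $i\in[s,L]$. For large $L$, induction gives $r_t\le2\Lambda r_s$ on this interval, and then $r_L\ge r_s/(2\Lambda)$. For the smallest such $s$, we have $|d_s|\ge\Lambda^{-7}$ with probability tending to one. It follows that

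$$-D_L\le Q_L+O(L^{1/4}),\qquad Q_L=\max_{t\le L}S_t-S_L .$$

This also holds when $|d_L|>\Lambda^{-6}$, since $Q_L\ge0$.

Any subsequential limit in law $(a,z)$ of $(-D_L,Q_L)/\sqrt L$ therefore satisfies $0\le a\le z$. Eq. (6) gives $\mathbb Ea^2=\sigma^2$. By Eq. (4), $z$ has the law of $\sigma|\mathsf B_1|$, so $\mathbb Ez^2=\sigma^2$. Hence $a=z$, that is,

$$(D_L+Q_L)/\sqrt L\to0\quad\text{in probability.}\tag{7}$$

**Step 4: conclusion.** Consider the finitely many walks $S$ indexed by a data point and an input coordinate. By Eqs. (4) and (7), each joint subsequential limit consists of Brownian motions with the same reflected process $\max_{s\le t}\mathsf B_s-\mathsf B_t$. By Lévy's theorem, the running maximum is the local time at zero of this process. The Brownian motions therefore coincide.

The variance $\mu_2(Y^L)$ is a weighted sum of squared pairwise distances. Up to errors $o(\sqrt L)$ in probability, we conclude that

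$$\log\mathbb E_X\|J^L\|_F^2=2S_L,\qquad \log\mu_2(Y^L)=-2Q_L,\qquad \log\chi^L=\max_{t\le L}S_t .$$

Eq. (4) finishes the proof. ∎

## C Details of Sections 6 and 7

### C.1 Proof of Theorem 3

By Proposition 1, we may assume that the net is stationary.

**Step 1: the first moment does not decay.** Let $Y',Y''$ be independent and uniform on the unit ball of $U^N$. Let $s$ be independent and uniform on $[0,1]$. Start from

$$(Y_0,v_0)=\big(Y'+s(Y''-Y'),\ Y''-Y'\big).$$

Then $\mathbb E[\,|v_l|\,;\,Y_l\in K']$ is the expected length, inside $K'$, of the image of the segment $[Y',Y'']$. This length is at least $\rho$ when $Y'_l\in K$ and $Y''_l\notin K'$.

Condition on $Y'$ and on the weights. The law of $Y''$ is invariant under $\tau$, and the network commutes with $\tau$. So $Y''_l$ is as likely to lie in $\tau K'$ as in $K'$. By Eq. (2), it lies outside $K'$ with probability at least $1/2$. Thus

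$$\mathbb E[\,|v_l|\,;\,Y_l\in K']\ \ge\ \frac\rho2\,\mathbb P(Y'_l\in K)\ \longrightarrow\ \frac\rho2\,\pi(K)>0 .$$

The law of $(Y_0,v_0)$ has bounded density and bounded support. By Lemma 4(b), the four-step law from $\nu$ dominates a positive multiple of it. Hence

$$\liminf_l\ \mathbb E_\nu[\,|v_l|\,;\,Y_l\in K']>0.\tag{8}$$

**Step 2: the second moment grows.** Start the four-step chain from $\nu$, and let $T$ be its first regeneration. For $p=1,2$, define

$$f_p(n)=\mathbb E_\nu[\,|v_{4n}|^p\,;\,T=n],\qquad u_p(n)=\mathbb E_\nu[\,|v_{4n}|^p\,;\,\text{regeneration at }n],$$

with $u_p(0)=1$. These numbers are finite. Since the noise evolves linearly, they satisfy the renewal equation

$$u_p(n)=\sum_{k=1}^nf_p(k)\,u_p(n-k).\tag{9}$$

By construction, $u_1(n+1)=\frac32\beta\,\mathbb E_\nu[\,|v_{4n}|\,;\,Y_{4n}\in K']$. Eq. (8) gives $\sum_nu_1(n)=\infty$. By Eq. (9), this forces $\sum_nf_1(n)\ge1$.

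Now $|v_{4T}|=\Upsilon\,|v_{4(T-1)}|$, with independent factors. By the Cauchy–Schwarz inequality,

$$\sum_nf_2(n)\ \ge\ \frac{\mathbb E\Upsilon^2}{(\mathbb E\Upsilon)^2}\Big(\sum_nf_1(n)\Big)^2\ \ge\ \frac{28}{27}.$$

There are therefore $n_0$ and $\theta>1$ with $\sum_{k\le n_0}f_2(k)\theta^{-k}\ge1$. All $u_2(n)$ are positive, because $f_2(1)>0$. Induction in Eq. (9) gives $u_2(n)\ge c\,\theta^n$.

Since $\mathbb E|v_{l+1}|^2\le C\,\mathbb E|v_l|^2$, the bound extends to depths that are not multiples of four:

$$\mathbb E_\nu|v_l|^2\ge c\,\theta^{l/4}.$$

**Step 3: an arbitrary batch.** Fix an admissible $X$ and a unit perturbation $\dot X$ with $\dot XP\ne0$. With positive probability, $(Y^1,v^1)$ lies in some compact subset of $\mathcal E\times\{v\ne0\}$. By Lemma 4(b), its law four layers later dominates a positive multiple of the law of $(Y,\Upsilon u)$. Step 2 gives the result with $\gamma=\frac14\log\theta$. ∎

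### C.2 Proof of Theorem 4

Lemma 5 gives (i) and (iii). Let $\lambda<0$, and take $\eta,\kappa,\mathcal G$ from Lemma 6.

**Step 1: a neighbour can be sent to the swapped copy.** We claim that there are $\delta\in(0,\rho)$ and $p>0$ such that, whenever $R_0\in K$ and $|Y_0-R_0|=\delta$,

$$\mathbb P\big(R_4\in\mathcal G,\ |Y_4-\tau R_4|\le\eta\big)\ge2p.\tag{10}$$

Apply Lemma 4(a) to $R_0$ and $v_0=(Y_0-R_0)/\delta$. On the event given there, Taylor's formula shows that

$$\big[\varphi(R_3),\ (\varphi(Y_3)-\varphi(R_3))/\delta\big]=Z_3+O(\delta).$$

For a small fixed $\delta$, the $2m$-th singular value of this matrix exceeds $1/(2M)$. The conditional density of $(R_4,Y_4)$ is then bounded below on bounded sets. This proves Eq. (10).

Choose $L_0$ such that four layers are $L_0$-Lipschitz with probability at least $1-p$. Put $r=\min(\delta/2,\eta/L_0)$.

**Step 2: halving a wall.** Let $\Gamma:[0,1]\to\mathbb R^{N_0\times B}$ be a piecewise linear path from an admissible $X$ to $\tau X$. Its image $\Gamma_t$ at layer $t$ runs from $R_t$ to $\tau R_t$.

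Call a closed subinterval of $[0,1]$ a *bridge* at time $t$ if $\Gamma_t$ sends one endpoint within $r$ of $R_t$ and the other within $r$ of $\tau R_t$. The whole interval is always a bridge. Let $I_t$ be the leftmost shortest bridge. It is $\mathcal F_t$-measurable.

Suppose that $R_t\in K$. By Eq. (2), the closed balls of radius $\delta$ around $R_t$ and $\tau R_t$ are disjoint. From each endpoint of $I_t$, move inward until the image first reaches distance $\delta$ from the corresponding center. This gives two disjoint subintervals. Let $I'_t$ be the shorter one, so that $|I'_t|\le|I_t|/2$.

One endpoint of $I'_t$ is sent within $r$ of a center, and the other to distance exactly $\delta$ from the same center. Let $C_t$ be the event that $R_t\in K$, that $R_{t+4}\in\mathcal G$, and that $\Gamma_{t+4}$ sends one endpoint of $I'_t$ within $\eta$ of $R_{t+4}$ and the other within $\eta$ of $\tau R_{t+4}$. By Eq. (10), the choice of $r$, and equivariance,

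$$\mathbb P(C_t\mid\mathcal F_t)\ge p\,\mathbf 1_{\{R_t\in K\}}.$$

Call $t$ *successful* if $C_t$ holds and $t+4$ is stable. By equivariance, stability around $R$ implies stability around $\tau R$. At every time $l\ge t+4$, the endpoints of $I'_t$ are then within $e^{-\kappa(l-t-4)}$ of the two centers. Hence there is a deterministic integer $T_0$ such that, for successful $t$,

$$|I_l|\le|I'_t|\le|I_t|/2\qquad\text{for all }l\ge t+T_0.\tag{11}$$

**Step 3: the energy of the path.** By Lemma 6, successful times a.s. have lower density at least $\theta=p\,\pi(K)/2$. For large $l$, we can therefore select $n\ge\theta l/(3T_0)$ successful times before $l/2$, spaced at least $T_0$ apart.

By Eq. (11), the last of them yields an interval of length at most $2^{-n}$. At time $l$, its endpoints are exponentially close to $R_l$ and $\tau R_l$.

Since $\pi(Y=\tau Y)=0$, the ergodic theorem gives $|R_l-\tau R_l|\ge1/l$ outside a set of density zero. For such large $l$, the Cauchy–Schwarz inequality on that interval gives

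$$\int_0^1|\Gamma_l'(s)|^2\,ds\ \ge\ \frac{2^{\theta l/(3T_0)}}{4l^2}.\tag{12}$$

**Step 4: averaging over the data.** Let $\mathcal D$ be the set of batches whose samples all lie in the ball of the hypothesis. It is convex and invariant under $\tau$. Take $X,X'$ independent and uniform on $\mathcal D$, and let $\Gamma$ be the path $X\to X'\to\tau X$, with each segment parametrized affinely on half of $[0,1]$. Almost every $X$ is admissible.

For every $s$, the density of $\Gamma(s)$ is at most $2^{N_0B}/\mathrm{vol}(\mathcal D)$, and the speed of $\Gamma$ is bounded. Therefore

$$\mathbb E_{X,X'}\int_0^1|\Gamma_l'(s)|^2\,ds\ \le\ C\,\mathbb E_X\|J^l(X)\|_F^2,$$

where the expectation on the right is under the data distribution.

Let $f_l$ be the proportion of pairs $(X,X')$ for which Eq. (12) fails. By Fubini's theorem and dominated convergence, the Cesàro means of $f_l$ tend to zero a.s. Thus $f_l\le1/2$ outside a set of density zero. Together with Eq. (3), this proves (ii) for any $\gamma<\theta\log2/(6T_0)$. ∎

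The proofs in C.1 and C.2 were given for all $\alpha\in[0,1)$, so they also prove Theorem 5.

### C.3 If the Batch Degenerates, then Two Samples Merge up to Sign

Let $\alpha=0$, and suppose that $\phi$ is not a polynomial. Denote the columns of $\varphi(Y^l)$ by $\hat x_1,\dots,\hat x_B$, and put $e_l=\min_{i\ne j,\pm}|\hat x_i\pm\hat x_j|$. We show that $s^l\to0$ in probability implies $e_l\to0$ in probability.

If $e_l>0$, the row space $H$ of $\varphi(Y^l)$ contains a vector $z$ whose coordinates have distinct absolute values. Let $a\in U$ be orthogonal to $\varphi(H)$. Then $\sum_ia_i\phi(tz_i)=0$ for all small $t$, so $\sum_ia_iz_i^k=0$ for infinitely many $k$.

Removing the dominant terms one at a time gives $a_i=0$ whenever $z_i\ne0$. At most one $z_i$ vanishes and $\sum_ia_i=0$, so $a=0$. Thus $\varphi(H)$ spans $U$, and $s^{l+1}>0$ a.s. by the argument of Lemma 4.

By compactness, for each $r>0$ there is $r'>0$ such that $\mathbb P(s^{l+1}>r'\mid\mathcal F_l)\ge1/2$ whenever $e_l\ge r$. Hence

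$$\mathbb P(e_l\ge r)\le2\,\mathbb P(s^{l+1}>r')\to0.\qquad∎$$
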